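# Sharp Spectral Gaps and a Cost Threshold for Gibbs Sampling of Markov Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-site Gibbs sampler underlying the quantum Schrödinger bridge algorithm of Lollier and Neuman. Its target is a bridge of horizon $T$ for an $N$-state chain whose transition probabilities are at least $\omega/N$. For $N\ge5$, $T\ge3$ and $\omega\le1/2$, we show that the worst-case spectral gap is $\omega\max\{\omega,1/T\}/(NT)$ up to universal constants. The earlier lower bound was $\omega^4/(T^2N^3)$. This reduces the algorithm's walk-query bound from $\widetilde O(TN^2\omega^{-5/2})$ to $\widetilde O(\sqrt T\,N\omega^{-3/2})$. If the terminal state is equally likely from every state, the worst relaxation time over all $N$, counted in sweeps, is exactly that of the East model on $T-1$ sites with vacancy density $\omega$. For running costs of range at most $\Delta$, we find a threshold at $\Delta_c=-\log(1-\omega)$. For fixed $\omega\le1/2$ and $\Delta$, and $T\ge N\ge5$, the worst-case gap has order $1/(NT)$ below the threshold and $1/(N^2T)$ above it. Its order at the threshold is left open.

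**Mathematics Subject Classification (2020):** 60J10, 60J22, 60K35, 65C40, 81P68

**Keywords:** Schrödinger bridge, Markov bridge, Gibbs sampler, spectral gap, Doeblin condition, East model, quantum walk.

## 1 Introduction

Schrödinger's problem is to find the path law with prescribed endpoint marginals that is closest in relative entropy to a reference process. Its solution is a mixture of bridges of the reference process [10]. Once the endpoints have been drawn, what remains is to sample a Markov chain pinned at both ends.

Lollier and Neuman [11] do this by applying Szegedy's quantum walk [14] to the Gibbs sampler that updates one time coordinate at each step. They assume that the transition matrix on $\chi=\{1,\dots,N\}$ satisfies

$$P(i,j)\ge\omega/N,\qquad i,j\in\chi. \tag{1.1}$$

For horizon $T$ and a running cost of range at most $\Delta$, their canonical-path argument bounds the spectral gap by

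$$\delta\ge\frac{\omega^4}{T^2N^3}\,e^{-\Delta} \tag{1.2}$$

[11, Theorems 4.3 and 7.4]. Their walk-query bounds scale as the inverse square root of this estimate. We ask how far (1.2) can be improved under the same hypothesis.

**One-dimensional Gibbs samplers.** A bridge is a nearest-neighbour spin system on a line. For a fixed interaction, a gap of order $1/T$ is classical. See Holley and Stroock [8], Zegarliński [15], and the coupling proof of Chazottes, Collet and Redig [4]. Singh, Lindsten and Moulines [13] obtain horizon-independent rates per sweep for blocked samplers of hidden Markov chains. Under (1.1), however, both the number of spin values and the interaction strength can grow with $N$. The issue is the joint dependence on $T$, $N$, $\omega$ and $\Delta$, which these results do not determine.

**The East model.** In the East model of Jäckle and Eisinger [9], a site can be refreshed only when its neighbour on a fixed side is vacant. Aldous and Diaconis [1] proved that its relaxation time is finite but superpolynomial in the inverse vacancy density. Sharp asymptotics are given in [3, 6].

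We now describe our results.

**Markov bridge sampling.** Without costs, and for $N\ge5$, $T\ge3$ and $\omega\le1/2$, Theorem 3.1 gives

$$\inf\delta\asymp\frac{\omega}{NT}\max\Big\{\omega,\frac1T\Big\}.$$

The infimum is over kernels satisfying (1.1) and over endpoints. The constants are universal, and the examples are time-homogeneous. Corollary 4.1 gives the consequences for the quantum sampler.

**Neutral terminal states.** Call the terminal state $b$ *neutral* if $P(i,b)$ does not depend on $i$. Without costs, the interior of the bridge is then an unconditioned trajectory. Theorem 3.2 shows that the factor $N$ disappears in this case, and identifies the best bound independent of $N$: it is exactly the East relaxation time.

**Bridges with running costs.** Let $\Delta_c=-\log(1-\omega)$. For $\Delta<\Delta_c$, our upper bounds on the relaxation time persist with $\omega$ replaced by $1-(1-\omega)e^\Delta$. This threshold is exact. For $\omega\le1/2$, bridges with a neutral terminal state relax in a number of sweeps bounded independently of $N$ and $T$ if and only if $\Delta<\Delta_c$. For arbitrary endpoints, $N\ge5$, $\omega\le1/2$ and $T\ge N/\omega$, the results are as follows.

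| Cost range | Lower bound in [11] | Worst-case gap, up to universal constants |
|---|---|---|
| $0\le\Delta\le\Delta_c/2$ | $\omega^4e^{-\Delta}/(T^2N^3)$ | $\omega^2/(TN)$ |
| $\Delta\ge2\Delta_c$ | $\omega^4e^{-\Delta}/(T^2N^3)$ | $\omega^2/(TN^2)$ |

**Methods.** The main upper bound cuts a trajectory at the regeneration times of Athreya–Ney and Nummelin [2, 12]. It then interpolates towards the unconditioned chain, one block at a time. Combining paths with a variance decomposition also appears in [4] and in the transport flows of Chen et al. [5]. The main lower bound uses two ladders of states whose speeds first increase and then decrease geometrically.

**Organisation of the paper.** Section 2 fixes notation. Sections 3, 4 and 5 state the results for the Gibbs sampler, the quantum sampler and running costs. Sections 6–8 contain the proofs.

## 2 Essentials on bridges and relaxation times

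Throughout, $N\ge2$, $T\ge3$ and $0<\omega<1$. Put

$$n=T-1,\qquad\rho=\omega/N.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless stated otherwise. Condition (1.1) is equivalent to

$$P(i,j)=\rho+(1-\omega)R(i,j) \tag{2.1}$$

for a stochastic matrix $R$. Thus a step is a *jump* to a uniform state with probability $\omega$, and an *$R$-step* otherwise.

Fix endpoints $x_0=a$, $x_T=b$ and a cost $g:\chi\to\mathbb R$. The bridge law on $\chi^n$ is

$$\pi(x)\propto\prod_{t=0}^{n}P(x_t,x_{t+1})\prod_{t=1}^ne^{-g(x_t)}.$$

Let $E_t$ be conditional expectation under $\pi$ given all coordinates except $x_t$. The Gibbs kernel is $K=n^{-1}\sum_tE_t$. It is an average of orthogonal projections, so its spectral gap $\delta$ is also its absolute spectral gap. For real $f$, write

$$h_t=f-E_tf,\qquad\mathcal D(f)=\sum_{t=1}^n\pi(h_t^2).$$

The relaxation time in sweeps is

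$$\tau=\frac1{n\delta}=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}_\pi f}{\mathcal D(f)}.$$

We use two elementary facts:

$$f(x)-f(y)=h_t(x)-h_t(y)\quad\text{if $x$ and $y$ agree outside coordinate $t$}, \tag{2.2}$$

$$\pi(h_t^2)\le\pi\big((f-f')^2\big)\quad\text{if $f'$ does not depend on $x_t$}. \tag{2.3}$$

**Definition 2.1.** Let $\tau_*(T,N,\omega,\Delta)$ be the supremum of $\tau$ over all $P$ satisfying (1.1), all endpoints, and all $g$ with $\max g-\min g\le\Delta$. Let $\tau_\circ(T,N,\omega,\Delta)$ be the same supremum restricted to neutral $b$.

**Definition 2.2.** Let $\eta_1,\dots,\eta_n$ be independent Bernoulli variables with mean $\gamma\in(0,1)$, and put $\eta_{n+1}=1$. The value $1$ represents a vacancy. The East relaxation time $\tau_{\rm E}(n,\gamma)$ is the best constant in

$$\operatorname{Var}\varphi\le\tau_{\rm E}(n,\gamma)\sum_{t=1}^n\mathbb E\big[\eta_{t+1}\operatorname{Var}_{\eta_t}\varphi\big],\qquad\varphi:\{0,1\}^n\to\mathbb R. \tag{2.4}$$

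**Theorem 2.3** ([1, 3]; see [6, (2.7) and Lemmas 3.1–3.2]). *The quantity $\tau_{\rm E}(\gamma)=\sup_n\tau_{\rm E}(n,\gamma)$ is finite for every $\gamma\in(0,1)$. As $\gamma\downarrow0$,*

$$\log_2\tau_{\rm E}(\gamma)=\big(\tfrac12+o(1)\big)\log_2^2(1/\gamma).$$

## 3 Gibbs sampler for Markov bridges

In this section and the next, $g=0$.

**Theorem 3.1** (Worst-case relaxation time). *There is a universal $c>0$ such that, for $N\ge5$, $T\ge3$ and $0<\omega\le1/2$,*

$$c\,\frac N\omega\min\Big\{T,\frac1\omega\Big\}\le\tau_*(T,N,\omega,0)\le24\,\frac N\omega\min\Big\{T,\frac1\omega\Big\}.$$

*The upper bound holds for all $N\ge2$ and $0<\omega<1$.*

**Theorem 3.2** (The East model is extremal). *For $T\ge3$ and $0<\omega<1$,*

$$\sup_{N\ge2}\tau_\circ(T,N,\omega,0)=\tau_{\rm E}(T-1,\omega).$$

Both upper bounds are the case $\Delta=0$ of Theorem 5.1(i) below. The lower bounds are proved in Section 7.

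**Remark 3.3.** For neutral terminal states, Theorems 2.3 and 3.2 give $\delta\ge c(\omega)/T$ with $c(\omega)>0$ independent of $N$ and $T$. They also show that any such $c(\omega)$ must vanish faster than every power of $\omega$.

## 4 Quantum Gibbs sampler

Assume coherent row preparation for $K$ and $P$, together with the inverse operations, as in [11, Section 5]. Let $\mathcal W$ be the quantum walk of $K$, and let $\Pi$ be the projector onto its eigenspace for the eigenvalue $1$. We use three results of [11].

* The walk has eigenvalues $1$ and $e^{i\vartheta}$, where $\vartheta=\arccos(1-\delta)$ is its smallest positive eigenphase (Proposition 5.4).
* A state with overlap at least $c_0=\sqrt{\omega/N}$ with $\sum_x\sqrt{\pi(x)}|x\rangle$ can be prepared with $T-1$ coherent calls to $P$ (Lemma 5.5).
* Given this state and a known bound $\delta\ge\delta_0$, one can sample $\pi$ within total variation distance $\varepsilon$, conditionally on a heralded event of probability $\Omega(1)$. This takes $O(c_0^{-1}\delta_0^{-1/2}\log(2/(c_0\varepsilon)))$ walk calls, and $O(1/c_0)$ calls to the preparation and its inverse (Theorem 7.5).

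**Corollary 4.1.** *Assume (1.1), with $\omega$ known, and let $g=0$.*

*(i) For $0<\varepsilon<1$, the sampler above can be run with*

$$O\Big(\frac N\omega\sqrt{T\min\{T,1/\omega\}}\,\log\frac N{\omega\varepsilon}\Big)$$

*walk calls and $O(T\sqrt{N/\omega})$ coherent calls to $P$ and its inverse.*

*(ii) For $N\ge5$, $T\ge3$ and $\omega\le1/2$, there is a bridge with the following property. Every polynomial $\Gamma$ with $|\Gamma|\le1$ on the unit circle and $\|\Gamma(\mathcal W)-\Pi\|\le1/3$ satisfies*

$$\deg\Gamma\gtrsim\sqrt{(NT/\omega)\min\{T,1/\omega\}}.$$

*Proof.* For (i), take $\delta_0^{-1}=24(NT/\omega)\min\{T,1/\omega\}$. For (ii), Bernstein's inequality for polynomials gives

$$\tfrac13\le|\Gamma(1)-\Gamma(e^{i\vartheta})|\le\vartheta\deg\Gamma.$$

Since $\vartheta\lesssim\sqrt\delta$, the lower bound in Theorem 3.1 completes the proof. ∎

**Remark 4.2** (Classical comparison). The initial law of [11] has density at most $N/\omega$ with respect to $\pi$. Hence $O(TN\omega^{-2}\log(N/(\omega\varepsilon)))$ classical updates suffice. At fixed $N$ and $\omega$, the comparison is therefore between $T$ updates and $\sqrt T$ walk calls, while state preparation remains linear in $T$. Part (ii) concerns the polynomial filter used in [11]. It is not a lower bound for arbitrary quantum algorithms.

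## 5 Markov bridges with additive cost

Set

$$\Delta_c=-\log(1-\omega),\qquad\gamma=1-(1-\omega)e^\Delta.$$

Then $\gamma=\omega$ when $\Delta=0$, and $\gamma>0$ exactly when $\Delta<\Delta_c$.

**Theorem 5.1.** *Let $N\ge2$, $T\ge3$, $0<\omega<1$ and $\Delta\ge0$.*

*(i) If $\Delta<\Delta_c$, then*

$$\tau_*\le24\,\frac N\gamma\min\Big\{T,\frac1\gamma\Big\},\qquad\tau_\circ\le\tau_{\rm E}(T-1,\gamma).$$

*(ii) If $\Delta\ge\Delta_c$, $N\ge5$ and $\omega\le1/2$, then*

$$\tau_*\ge\tau_\circ\gtrsim\min\Big\{T,\ \frac N\omega,\ \frac{\sqrt N}\omega+\frac{N|\gamma|}{\omega^2}\Big\}^2.$$

*(iii) For every $\Delta$, $\tau_*\le4N^2/\omega^2$.*

Part (i) is proved in Section 6, and the other parts in Section 8. Part (iii) is an auxiliary Poincaré inequality that uses only boundedness of the interaction. We claim no priority for it, and include a proof because it matches (ii) away from the threshold.

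**Corollary 5.2** (The cost threshold). *Let $0<\omega\le1/2$.*

*(a) $\sup_{N,T}\tau_\circ(T,N,\omega,\Delta)$ is finite if and only if $\Delta<\Delta_c$.*

*(b) For $T\ge N\ge5$, we have $\tau_*\asymp N$ if $\Delta<\Delta_c$, and $\tau_*\asymp N^2$ if $\Delta>\Delta_c$. Here the constants depend on $\omega$ and $\Delta$.*

*(c) For $N\ge5$ and $T\ge N/\omega$, we have $\tau_*\asymp N/\omega^2$ if $\Delta\le\Delta_c/2$, and $\tau_*\asymp N^2/\omega^2$ if $\Delta\ge2\Delta_c$. Here the constants are universal.*

*Proof.* Combine Theorems 2.3, 3.1 and 5.1, noting that $\tau_*$ is nondecreasing in $\Delta$. In the first case of (c), $\gamma\ge1-\sqrt{1-\omega}\ge\omega/2$. In the second, $|\gamma|\ge\omega$. ∎

**Remark 5.3.** At $\Delta=\Delta_c$, for fixed $\omega\le1/2$ and $T\ge N\ge5$, these results place $\tau_*$ between constant multiples of $N$ and $N^2$. We do not determine its order there.

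## 6 Proof of Theorem 5.1(i)

We first absorb the cost by a Doob transform.

**Lemma 6.1.** *Suppose that $\gamma>0$, and put $\kappa=N/\gamma$. Then*

$$\pi(x)=q(x)\phi(x_n),\qquad q(x)=\prod_{t=1}^nQ_t(x_{t-1},x_t),$$

*where $\phi$ is proportional to $P(\cdot,b)$ and the $Q_t$ are positive stochastic matrices. There are probability vectors $\nu_t$ such that, for all $i,i',j$,*

$$Q_t(i,j)\ge\gamma\nu_t(j),\qquad Q_t(i,j)\le\kappa Q_t(i',j),\qquad\phi(i)\le\kappa\phi(i'). \tag{6.1}$$

*Proof.* Let $w=e^{\max g-g}$, so that $1\le w\le e^\Delta$. Define

$$\psi_n=1,\qquad\psi_{t-1}=P(w\psi_t),\qquad Q_t(i,j)=\frac{P(i,j)w(j)\psi_t(j)}{\psi_{t-1}(i)}.$$

The factors $\psi_t$ telescope, which gives the factorisation.

Put $L=\omega/\gamma\ge1$. We show by backward induction that $\max\psi_t\le L\min\psi_t$. Assume this at time $t$, and set $m=\min\psi_t$ and $A=N^{-1}\sum_jw(j)\psi_t(j)\ge m$. By (2.1) and the identity $(1-\omega)e^\Delta L=L-\omega$,

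$$\omega A+(1-\omega)m\le\psi_{t-1}\le\omega A+(L-\omega)m.$$

The difference between $L$ times the left side and the right side is $(L-1)\omega(A-m)\ge0$. This completes the induction.

The right side is also at most $LA$. Hence $Q_t(i,j)\ge\gamma\nu_t(j)$ with $\nu_t=w\psi_t/(NA)$. Finally, two entries of $P$ have ratio at most $N/\omega$, and $LN/\omega=\kappa$. ∎

The next two propositions give the two bounds of Theorem 5.1(i).

**Proposition 6.2.** *Under (6.1), $\tau\le12\kappa\min\{n,2/\gamma\}$.*

*Proof.* Generate $X\sim q$ together with regeneration indicators, as follows. Put $\xi_1=1$ and draw $X_1$ from $Q_1(a,\cdot)$. For $t\ge2$, let $\xi_t$ be an independent Bernoulli variable with mean $\gamma$. Draw $X_t$ from $\nu_t$ if $\xi_t=1$, and from $(Q_t(X_{t-1},\cdot)-\gamma\nu_t)/(1-\gamma)$ otherwise.

Write $\mathbb E_q$ for this expectation, and put $\mathbb E[\,\cdot\,]=\mathbb E_q[\,\cdot\,\phi(X_n)]$. Under $\mathbb E$, the path $X$ has law $\pi$.

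**Orthogonal blocks.** For $0\le t\le n$, define

$$G_t=\sum_yq(y)f(y_{\le t},X_{>t}),$$

so that $G_0=f(X)$ and $G_n=q(f)$. Let $s^+$ be the first regeneration time after $s$, or $n+1$ if there is none. Put

$$D_s=\xi_s(G_{s-1}-G_{s^+-1}).$$

Then $\sum_sD_s=f(X)-q(f)$, and $D_s$ is determined by $(X_t,\xi_t)_{t\ge s}$.

Condition on these variables and suppose that $\xi_s=1$. The prefix $X_{<s}$ then has its law under $q$, because the weight $\phi(X_n)$ has been fixed. Therefore $\sum_{s'<s}D_{s'}=f(X)-G_{s-1}$ has conditional mean zero. It follows that

$$\operatorname{Var}_\pi f\le\mathbb E(f(X)-q(f))^2=\sum_s\mathbb ED_s^2.$$

Let $A_t=t-\max\{s\le t:\xi_s=1\}$ be the age at time $t$, with $A_0=0$. Put $\lambda=1-\gamma/2$. Cauchy–Schwarz within each block, with weights $\lambda^{A_t}$, gives

$$\operatorname{Var}_\pi f\le\min\{n,2/\gamma\}\sum_{t=1}^n\mathbb E\big[\lambda^{-A_t}(G_{t-1}-G_t)^2\big]. \tag{6.2}$$

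**A density bound.** We claim that, for $0\le s\le n$ and every function $h$,

$$\mathbb E\Big[\lambda^{-A_s}\sum_yq(y)h(y_{\le s},X_{>s})^2\Big]\le2\kappa\,\pi(h^2). \tag{6.3}$$

This is clear for $s=0$. The numbers $m_s=\mathbb E_q\lambda^{-A_s}$ satisfy $m_1=1$ and $m_s=\gamma+(1-\gamma)\lambda^{-1}m_{s-1}$. Since $1-\gamma\le\lambda^2$, induction gives $m_s\le2$.

For $1\le s<n$ and any $y_{\le s}$ and $z_{>s}$, (6.1) now yields

$$\begin{aligned}\mathbb E[\lambda^{-A_s};X_{>s}=z_{>s}]&=\mathbb E_q\big[\lambda^{-A_s}Q_{s+1}(X_s,z_{s+1})\big]\,\phi(z_n)\prod_{t=s+2}^nQ_t(z_{t-1},z_t)\\&\le2\kappa\,\frac{\pi(y_{\le s},z_{>s})}{q(y_{\le s})}.\end{aligned}$$

Multiplying by $q(y_{\le s})h(y_{\le s},z_{>s})^2$ and summing proves (6.3). For $s=n$, use instead $\mathbb E\lambda^{-A_n}\le2\kappa\phi(y_n)$.

**Conclusion.** By (2.2) and Jensen's inequality,

$$(G_{t-1}-G_t)^2\le2\sum_yq(y)\big[h_t(y_{<t},X_{\ge t})^2+h_t(y_{\le t},X_{>t})^2\big].$$

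Apply (6.3) with $s=t-1$ to the first term, using $\lambda^{-A_t}\le2\lambda^{-A_{t-1}}$. Apply it with $s=t$ to the second. The $t$-th summand in (6.2) is then at most $12\kappa\,\pi(h_t^2)$. ∎

**Proposition 6.3.** *Under (6.1), if $\phi$ is constant, then $\tau\le\tau_{\rm E}(n,\gamma)$.*

*Proof.* Here $\pi=q$. Take independent pairs $\zeta_t=(\eta_t,\sigma_t)$, where $\eta_t$ is Bernoulli with mean $\gamma$ and $\sigma_t:\chi\to\chi$ is a random map. If $\eta_t=1$, the map is constant and its value has law $\nu_t$. Otherwise its values $\sigma_t(i)$ are independent, with laws $(Q_t(i,\cdot)-\gamma\nu_t)/(1-\gamma)$. The recursion $X_t=\sigma_t(X_{t-1})$, started at $a$, produces $X\sim\pi$.

Let $M_t$ integrate out $\zeta_t$, and put

$$H=\sum_{t=1}^n\eta_{t+1}(I-M_t),\qquad\eta_{n+1}=1.$$

We first show that, for every function $F$ of $\zeta$,

$$\operatorname{Var}F\le\tau_{\rm E}(n,\gamma)\langle F,HF\rangle. \tag{6.4}$$

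This is a finite-volume, site-dependent form of [6, Proposition 3.4], and we give a direct proof.

Let $J_t$ average over $\sigma_t$ conditionally on $\eta_t$. These projections commute with each other and with $H$, so it suffices to consider their joint eigenspaces. If $J_tF=F$ for all $t$, then (6.4) is (2.4). Otherwise let $s$ be the largest index with $J_sF=0$. Then $M_sF=0$, so

$$\langle F,HF\rangle\ge\langle F,H_sF\rangle,\qquad H_s=\eta_{s+1}+\sum_{t>s}\eta_{t+1}(I-M_t).$$

For fixed $\zeta_{\le s}$, the function $F$ is a function $\varphi$ of $\eta_{>s}$. Applying (2.4) to $(\eta_s-\gamma)\varphi$ and dividing by $\gamma(1-\gamma)$ gives $\mathbb E\varphi^2\le\tau_{\rm E}(n,\gamma)\langle\varphi,H_s\varphi\rangle$. Averaging over $\zeta_{\le s}$ proves (6.4).

Now take $F=f(X)$. When $\eta_{t+1}=1$, changing $\zeta_t$ affects no coordinate other than $X_t$, and so leaves $(E_tf)(X)$ unchanged. Thus $\mathbb E[\eta_{t+1}\operatorname{Var}_{\zeta_t}F]\le\pi(h_t^2)$. Summing over $t$ gives $\langle F,HF\rangle\le\mathcal D(f)$. ∎

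## 7 Proofs of Section 3

It remains to prove the lower bounds. Each example is specified by the matrix $R$ in (2.1). We write $\mathbb P$ and $\mathbb E$ for the unconditioned chain started at $a$, and put $Z=\mathbb P(X_T=b)$. In Sections 7.1 and 7.2 we have $N\ge5$ and $\omega\le1/2$, so that $(1-\omega)^{1/\omega}\ge1/4$.

### 7.1 Proof of Theorem 3.1 for short horizons

Suppose that $n\le6/\omega$. Choose five distinct states $a,b,o,+,-$. Set

$$R(a,\pm)=\tfrac12,\qquad R(+,+)=R(-,-)=1-\tfrac1n,\qquad R(\pm,b)=\tfrac1n,$$

and $R(i,o)=1$ for $i\notin S=\{a,+,-\}$. Let $s(\pm)=\pm1$ and $s=0$ elsewhere, and take $f=\sum_{t=1}^ns(x_t)$.

By symmetry, $\pi(f)=0$. The two paths that are constantly $+$ or constantly $-$ give

$$Z\operatorname{Var}_\pi f\ge n^2(1-\omega)^{n+1}(1-1/n)^{n-1}\,n^{-1}\gtrsim n.$$

For $1\le k\le n$, we have $P^k(i,b)\le\rho+1/n\le7/n$ for every $i$. From $i\notin S$, the chain enters $S$ within $n$ steps with probability at most $3\rho n$. Hence $P^k(i,b)\le4\rho$ for such $i$.

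Fix $2\le t\le n$, and split the event $s(X_{t-1})\ne s(X_t)$ into two cases.

* If $X_t\in S$, then either $X_{t-1}=a$ or step $t$ is a jump into $S$. This has probability at most $4\rho$.
* If $X_t\notin S$, then step $t$ leaves $\{+,-\}$. This has probability at most $\omega+1/n\le7/n$.

By the Markov property,

$$\mathbb P\big(s(X_{t-1})\ne s(X_t),\,X_T=b\big)\le56\rho/n.$$

In (2.3), obtain $f'$ by replacing $x_t$ with an interior neighbour, which exists because $n\ge2$. This gives $Z\mathcal D(f)\le224\rho$. Therefore $\tau\gtrsim n/\rho\gtrsim NT/\omega$. ∎

### 7.2 Proof of Theorem 3.1 for long horizons

Suppose that $n\ge6/\omega$. The chain may now forget its starting point, so the slow variable has to be created near the terminal time. It will record which of two ladders the path used to reach $b$.

**The chain.** Let $m\ge1$ be the largest integer with $2^m\le\min\{1/\omega,\sqrt N\}$. Take $4m$ states $(\sigma,k)$, with sign $\sigma=\pm1$ and level $1\le k\le2m$. Call the other states *idle* and give them level $0$. There are at least $N/5$ of them. Let $b$ be idle and let $a=(1,1)$. Define

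$$\lambda_k=\omega\,2^{\min\{k,\,2m+1-k\}}\in[2\omega,1].$$

Under $R$, an idle state moves to $(1,1)$ or $(-1,1)$ with equal probabilities. The state $(\sigma,k)$ moves to $(\sigma,k+1)$ with probability $\lambda_k$, and otherwise stays where it is. Here $(\sigma,2m+1)$ means $b$.

Put

$$p_k=\min\{1,8\lambda_k\},\qquad r_k=\frac{\lambda_k(1-p_k)}{p_k}\le\frac18,\qquad u_k=\prod_{j<k}r_j,\qquad v_k=\prod_{j>k}r_j.$$

We claim that

$$u_kv_k\le128N^{-2},\qquad1\le k\le2m. \tag{7.1}$$

Indeed, if $2^{m+1}>1/\omega$, then $r_m=r_{m+1}=0$ and the product vanishes. Otherwise $4^{m+1}>N$, and $u_kv_k\le8^{1-2m}\le128N^{-2}$.

Geometric summation gives $\sum_k\lambda_k^2\lesssim\omega^24^m\le\omega^2N$ and $\sum_k\lambda_k^2(u_k+v_k)\lesssim\omega^2$. Together with (7.1), this yields

$$\sum_k\lambda_k^2\Big(u_k+\frac1N\Big)\lesssim\omega^2,\qquad\sum_k\lambda_k^2\Big(u_k+\frac1N\Big)\Big(v_k+\frac1N\Big)\lesssim\frac{\omega^2}N. \tag{7.2}$$

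**The test function.** Let $s(\sigma,k)=\sigma$ and $p(\sigma,k)=p_k$, with $s=p=0$ on idle states. Define a running average of the sign by

$$F_0=1,\qquad F_t=F_{t-1}+p(X_t)\big(s(X_t)-F_{t-1}\big),\qquad f=F_n.$$

Then $|F_t|\le1$. We shall prove that

$$Z\operatorname{Var}_\pi f\gtrsim\omega,\qquad Z\mathcal D(f)\lesssim\omega^3/N, \tag{7.3}$$

which gives $\tau\gtrsim N/\omega^2$.

**The variance.** Started at an idle state, the $R$-chain chooses a sign $\sigma$. It then spends independent geometric times $\ell_k\ge1$, with means $1/\lambda_k$, at the successive levels. It reaches $b$ after $\Theta=1+\sum_k\ell_k$ steps.

The mean of $\Theta$ is at most $3/\omega$. The mean of $(1-p_k)^{\ell_k}$ is at most $r_k$, so the mean of $\prod_k(1-p_k)^{\ell_k}$ is at most $1/64$. By Markov's inequality, with probability at least $7/16$,

$$\Theta\le6/\omega\qquad\text{and}\qquad\prod_k(1-p_k)^{\ell_k}\le1/4.$$

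Suppose that the last jump of $X$ up to time $T$ lands in an idle state, and is followed by such a passage ending at time $T$. The jump occurs at time $T-\Theta\ge1$, and we have $|f-\sigma|\le1/2$. Summing over the disjoint possibilities for $\Theta$ gives

$$\mathbb P(\sigma f\ge\tfrac12,\,X_T=b)\ge\frac\omega5\cdot\frac12\cdot\frac7{16}(1-\omega)^{6/\omega}\gtrsim\omega,\qquad\sigma=\pm1.$$

On one of these two events, $|f-\pi(f)|\ge1/2$. This proves the first half of (7.3).

**Forward estimates.** From any state, the next state is idle with probability at most $\omega+\lambda_{2m}=3\omega$. Since $a$ is not idle, $\mathbb P(X_t\text{ is idle})\le3\omega$ for every $t\ge0$. For $k\ge1$, let

$$\alpha_k=\sup_{t\ge0}\mathbb E\big[(s(X_t)-F_t)^2;\,X_t\text{ has level }k\big].$$

The expectation vanishes at $t=0$. We interpret the product $\lambda_0\alpha_0$ as $12\omega$.

At level $k$ we have $s(X_t)-F_t=(1-p_k)(s(X_t)-F_{t-1})$. This level is reached by a jump, by an $R$-step that stays, or by an $R$-step from level $k-1$. These three cases give

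$$\alpha_k\le(1-p_k)(8\rho+\alpha_k+\lambda_{k-1}\alpha_{k-1}).$$

Hence $\lambda_k\alpha_k\le r_k(8\rho+\lambda_{k-1}\alpha_{k-1})$, and by induction

$$\lambda_k\alpha_k\le12\omega u_{k+1}+2\rho,\qquad0\le k\le2m. \tag{7.4}$$

Since $p_k\le8\lambda_k$ and $\omega\le\lambda_k$, (7.2) and (7.4) imply

$$B:=\sum_{k\ge1}p_k^2\alpha_k\lesssim\omega^2.$$

Now set

$$d_t=p(X_t)\big(s(X_t)-F_{t-1}\big)-p(X_{t-1})\big(s(X_{t-1})-F_{t-1}\big),$$

and let $e_k=\sup_{t\ge1}\mathbb E[d_t^2;\,X_t\text{ has level }k]$. The second term of $d_t$ has second moment at most $B$, and $d_t=0$ when $X_t=X_{t-1}$. The same case distinction, with $p_0=0$ and $|p_k-p_{k-1}|\lesssim\lambda_k$, gives

$$\begin{aligned}e_0&\le3\omega B\lesssim\omega^3,\\e_k&\le2\rho(8p_k^2+2B)+(p_k-p_{k-1})^2\lambda_{k-1}\alpha_{k-1}\lesssim\omega\lambda_k^2\Big(u_k+\frac1N\Big),\qquad k\ge1.\end{aligned} \tag{7.5}$$

**Backward estimates.** For the chain started at $i$, define

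$$\beta(i)=\sum_{j\ge1}\mathbb E_i\Big[\prod_{0<t<j}(1-p(X_t));\,X_j=b\Big].$$

The sum is finite because $P(1-p)\le1-\rho p_1$. Each summand depends only on the level of $i$, so we write $\beta_k$ for the value at level $k$.

We have $\beta=Py$, where $y=\mathbf 1_{\{b\}}+(1-p)\beta$. Let $\bar y$ be the uniform average of $y$. Put $y_k=(1-p_k)\beta_k$ for $1\le k\le2m$, and $y_{2m+1}=1+\beta_0$. Then

$$\beta_0\le\omega\bar y+y_1,\qquad\beta_k\le\omega\bar y+y_k+\lambda_ky_{k+1}\quad(1\le k\le2m). \tag{7.6}$$

Multiplying the second inequality by $1-p_k$ and using $\lambda_k\ge2\omega$ gives $y_k\le r_k(\bar y/2+y_{k+1})$. By backward induction,

$$y_k\le r_kv_k(1+\beta_0)+\bar y/14. \tag{7.7}$$

Since $\sum_kr_kv_k\le1/7$, averaging over all states gives

$$\bar y\le\frac1N+\beta_0+\frac{\bar y}{14}+\frac{2(1+\beta_0)}{7N}.$$

As $N\ge5$, it follows that $\bar y\le\frac76\beta_0+\frac2N$.

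On the other hand, (7.6) and (7.7) give $\beta_0\le\frac47\bar y+r_1v_1(1+\beta_0)$. Here $r_1v_1\le\min\{1/64,16N^{-2}\}$ by (7.1). Combining the two inequalities shows that $\beta_0\le(\frac23+\frac1{64})\beta_0+O(1/N)$. Thus $\beta_0$ and $\bar y$ are $O(1/N)$. Substituting in (7.6) and (7.7), we obtain

$$\beta_0\lesssim\frac1N,\qquad\beta_k\lesssim v_k+\frac1N\quad(1\le k\le2m). \tag{7.8}$$

**The Dirichlet form.** Replacing $X_t$ by $X_{t-1}$ decreases $f$ by $d_t\prod_{j=t+1}^n(1-p(X_j))$. The product lies in $[0,1]$. By (2.3) and the Markov property,

$$Z\mathcal D(f)\le\sum_{t=1}^n\mathbb E\Big[d_t^2\prod_{j=t+1}^n(1-p(X_j));\,X_T=b\Big]\le\sum_{k=0}^{2m}e_k\beta_k.$$

By (7.2), (7.5) and (7.8), the last sum is $O(\omega^3/N)$. This proves (7.3) and completes the proof of Theorem 3.1. ∎

### 7.3 Proof of Theorem 3.2

Call the states $3,\dots,N$ idle, and take $a=b=3$. Set $R(i,1)=1$ for idle $i$, and $R(1,2)=R(2,2)=1$. Then $P(i,b)=\rho$ for every $i$, so $b$ is neutral and $\pi$ is the law of the unconditioned chain.

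Let $\eta_t$ indicate that $X_t$ is idle, with $\eta_{n+1}=1$. Take $f=\varphi(\eta)$, where $\varphi$ is nonconstant and attains equality in (2.4).

Merge the idle states into one, and let $N\to\infty$ with $n$ and $\omega$ fixed. The law of the merged path converges to that of a chain in which every jump lands in the idle state. In this limit the $\eta_t$ are independent Bernoulli variables with mean $\omega$. Moreover, almost surely,

$$\eta_t=\mathbf 1_{\{X_{t+1}=1\}}\qquad\text{on }\{\eta_{t+1}=0\}.$$

Choose $f'$ in (2.3) as follows. If $\eta_{t+1}=1$, average $\varphi$ over $\eta_t$ with the Bernoulli law. If $\eta_{t+1}=0$, substitute $\mathbf 1_{\{X_{t+1}=1\}}$ for $\eta_t$. Both $f$ and $f'$ are fixed functions of the merged path. Hence

$$\operatorname{Var}_\pi f\to\operatorname{Var}\varphi,\qquad\limsup_{N\to\infty}\mathcal D(f)\le\sum_t\mathbb E[\eta_{t+1}\operatorname{Var}_{\eta_t}\varphi],$$

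where the right sides refer to the Bernoulli product law. Thus $\liminf_N\tau\ge\tau_{\rm E}(n,\omega)$. Proposition 6.3 gives the reverse inequality for every $N$. ∎

## 8 Proofs of Theorem 5.1(ii) and (iii)

### 8.1 The lower bound at and above the threshold

Choose two states $+$ and $-$, and call the others idle. Let $a\ne b$ be idle. Set $R(+,+)=R(-,-)=1$, and $R(i,a)=1$ for idle $i$. Give the idle states cost $\Delta$ and the two signed states cost $0$. Then $b$ is neutral, and

$$\pi(x)\propto\prod_{t=1}^n\big(\rho+(1-\omega)R(x_{t-1},x_t)\big)w(x_t),$$

where $w(\pm)=e^\Delta$ and $w=1$ elsewhere.

**Signed blocks.** Expanding the product defines a joint law of the path and its jump times, as in the Edwards–Sokal coupling [7]. A *block* starts at a jump and ends just before the next jump, or at time $n$. A block starting at $+$ or $-$ is constant, and we call it *signed*. All other sites are idle. Given the positions of the signed blocks, their signs are independent and uniform.

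Let $\mu_k$ be the expected number of signed blocks of length $k$. Take $f=\sum_ts(x_t)$, where $s(\pm)=\pm1$ and $s=0$ elsewhere. Then

$$\operatorname{Var}_\pi f=\sum_kk^2\mu_k,\qquad\mathcal D(f)\le\sum_{t=1}^n\pi\big((s(x_t)-s(x_{t-1}))^2\big)\le2\sum_k\mu_k. \tag{8.1}$$

It remains to show that a fixed proportion of the signed blocks are long.

**Partition functions.** Put

$$\theta=(1-\omega)e^\Delta=1+|\gamma|,\qquad u=2\rho e^\Delta,\qquad v=\omega-2\rho.$$

Let $Z_j$ be the total weight of $j$ steps from $a$. Let $Z_j'$ be the part of this weight in which the first step is a jump. Set $Z_0=Z_0'=1$. Then

$$\mu_k=\frac{u\theta^{k-1}}{Z_n}\sum_{i+j=n-k}Z_iZ_j',\qquad Z_j=(1-\omega)Z_{j-1}+Z_j'. \tag{8.2}$$

Group the states into signed and idle ones, and symmetrise the resulting transfer matrix. For $j\ge1$, this gives

$$Z_j'=z^\top S^{j-1}z,\qquad z=(\sqrt u,\sqrt v)^\top,\qquad S=\operatorname{diag}(\theta,1-\omega)+zz^\top.$$

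The matrix $S$ is positive definite, and its largest eigenvalue $\lambda$ satisfies $\lambda\ge\theta+u\ge Z_1\ge Z_1'$. Hence $Z_{j+1}'\le\lambda Z_j'$ for all $j\ge0$. Induction in (8.2) then gives $Z_{j+1}\le\lambda Z_j$ as well.

The number $x=\lambda-\theta>0$ solves

$$\frac ux+\frac v{x+|\gamma|+\omega}=1.$$

Since $v\le\omega$, we get $x\le u+u\omega/(x+|\gamma|)$. Therefore $x\le u+\min\{\sqrt{u\omega},u\omega/|\gamma|\}$, with the convention $1/0=\infty$. Using $\theta\ge1$ and $u/\theta\le4\rho$, we conclude that

$$\frac\lambda\theta\le1+\frac1\ell,\qquad\frac1\ell:=\frac{4\omega}N+\min\Big\{\frac{2\omega}{\sqrt N},\frac{4\omega^2}{N|\gamma|}\Big\}.$$

**Block lengths.** Let $d=\lfloor\min\{\ell,n/3\}\rfloor$. If $1\le k\le d$ and $i+j=n-k$, then $i\ge d$ or $j\ge d$. Reducing that index by $d$ in (8.2) gives

$$\mu_k\le2(\lambda/\theta)^d\mu_{k+d}\le2e\,\mu_{k+d}.$$

Thus $\sum_k\mu_k\le(1+2e)\sum_{k>d}\mu_k$. By (8.1),

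$$\tau\ge\frac{(d+1)^2}{2+4e}\gtrsim\min\{\ell,T\}^2.$$

Since $\ell\asymp\min\{N/\omega,\ \sqrt N/\omega+N|\gamma|/\omega^2\}$, this proves (ii). ∎

### 8.2 The upper bound for arbitrary costs

Put $\Lambda=\rho^{-2}$, and let $U,V$ be independent with law $\pi$. For $1\le t<n$, let $B_t(\cdot\mid j)$ be the law of the first $t$ coordinates given that coordinate $t+1$ equals $j$.

As a function of $y$, the ratio $B_t(y\mid j')/B_t(y\mid j)$ is proportional to $P(y_t,j')/P(y_t,j)$. It therefore varies by a factor of at most $\Lambda$. Let $c_t\in(0,1]$ be its minimum when $j=U_{t+1}$ and $j'=V_{t+1}$. Then

$$c_tB_t(\cdot\mid U_{t+1})\le B_t(\cdot\mid V_{t+1})\le\Lambda c_tB_t(\cdot\mid U_{t+1}).$$

Given $U$ and $V$, draw independent Bernoulli variables $\xi_t$ with means

$$c_t\,\frac{B_t(V_{\le t}\mid U_{t+1})}{B_t(V_{\le t}\mid V_{t+1})}.$$

This mean depends only on $V_t$, $V_{t+1}$ and $U_{t+1}$. Set $c_0=\xi_0=c_n=\xi_n=1$.

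Let $\mathcal G_t=\sigma(U_s,V_s,\xi_s:t\le s\le n)$, with $\mathcal G_{n+1}$ trivial, and put $W^t=(V_{\le t},U_{>t})$. For every function $h$ and $0\le t<n$, the construction gives

$$\mathbb E[\xi_th(W^t)\mid\mathcal G_{t+1}]=c_t\,\mathbb E[h(U)\mid U_{>t}],\qquad\mathbb E\big[h(W^t)^2/c_t\big]\le\Lambda\,\pi(h^2). \tag{8.3}$$

Let $M_t=\mathbb E[f(U)\mid U_{\ge t}]$ and $d_t=M_t-M_{t+1}$. The increment $d_t$ has conditional mean zero given $U_{>t}$, $V$ and $\xi_{\ge t}$. Define

$$Y_{n+1}=0,\qquad Y_t=(1-\xi_t)Y_{t+1}+d_t.$$

For either choice $A=Y$ or $A=M$,

$$\mathbb E[Y_tA_t]=\mathbb E[(1-c_t)Y_{t+1}A_{t+1}]+\mathbb Ed_t^2.$$

Summing over $1\le t\le n$ gives

$$\operatorname{Var}_\pi f=\sum_{t=0}^{n-1}\mathbb E[c_tY_{t+1}^2]=\sum_{t=0}^{n-1}\mathbb E[c_tY_{t+1}M_{t+1}]. \tag{8.4}$$

We also have $\mathbb E[Y_th(W^t)]=\mathbb E[(1-\xi_t)Y_{t+1}h(W^t)]$ for $1\le t\le n$. Using this identity together with (8.3), (8.4) and (2.2), we find

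$$\begin{aligned}\operatorname{Var}_\pi f&=\sum_{t=0}^{n-1}\mathbb E[\xi_tY_{t+1}f(W^t)]=\sum_{t=1}^n\mathbb E\big[Y_t\big(f(W^{t-1})-f(W^t)\big)\big]\\&=\sum_{t=0}^{n-1}\mathbb E[Y_{t+1}h_{t+1}(W^t)]-\sum_{t=1}^{n-1}\mathbb E[(1-\xi_t)Y_{t+1}h_t(W^t)].\end{aligned}$$

Apply Cauchy–Schwarz with weights $c_t$ to the last two sums. By (8.3) and (8.4), each has absolute value at most $\sqrt{\Lambda\,\mathcal D(f)\operatorname{Var}_\pi f}$. Hence $\operatorname{Var}_\pi f\le4\Lambda\mathcal D(f)$, which proves (iii). ∎
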